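# Global convergence domains of secant-like methods for scalar equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full convergence domain of secant-like methods with parameter $0<\lambda<1$ for scalar equations. For a polynomial whose zeros are real and simple, the method converges from almost every real initial pair if $(1-\lambda)D\gamma\le 1/40$. Here $D$ is the diameter of the set of zeros and $\gamma$ is the largest of Smale's invariants at the zeros. The constant cannot be replaced by $9$, and for every $\lambda$ the conclusion fails for some such polynomial. For complex initial pairs we prove that each zero of an analytic function attracts a bidisc whose radius, relative to the domain, depends only on $\lambda$ and on a growth constant. Consequently, a finite set of initial pairs depending only on $\lambda$ and $d$ finds all zeros of all polynomials of degree $d$ with zeros in the unit disc. The constants in the complex results are not explicit.

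*Key words and phrases:* secant-like methods, convergence domain, Barna's theorem, universal set of starting points.

## 1. Introduction

Let $f$ be an analytic function of one real or complex variable. Write $U(x,r)$ for the open disc of center $x$ and radius $r$, and $[x,y;f]$ for the divided difference of $f$, with $[x,x;f]=f'(x)$. We approximate the solutions of $f(x)=0$ by the secant-like method [15]

$$
y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad x_{n+1}=x_n-\frac{f(x_n)}{[y_n,x_n;f]},\qquad n=0,1,\dots \tag{1.1}
$$

We consider the methods with $0<\lambda<1$, which lie strictly between the secant method and Newton's method. The *convergence domain* of a zero is the set of pairs $(x_{-1},x_0)$ for which (1.1) is well defined and converges to that zero.

Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [1] start from the observation that convergence domains are usually small. They enlarge the part that majorizing sequences can certify; see also [8, 9]. This leaves open how large the domain itself is.

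For Newton's method there are two classical answers.

First, Barna [2] proved that the method converges from almost every real point if all zeros of the polynomial are real and simple; see also [20].

Second, Friedman [11] proved Smale's conjecture [18] that the area of the convergence domain of a normalized polynomial has a positive lower bound depending only on the degree. He treated other methods without memory in [12]. Hubbard, Schleicher and Sutherland [16] gave $O(d\log^2d)$ starting points from which Newton's method finds all zeros of every normalized polynomial of degree $d$.

These results concern maps of one variable, whereas (1.1) is a map of two variables with points of indeterminacy. The dynamics of the secant method is studied in [3, 10, 13], and it can have open sets of non-convergent pairs. We know of no counterpart of either classical result for $0<\lambda<1$.

We use the following hypotheses.

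$(\mathcal H_1)$ $f=p$ is a real polynomial of degree $d\ge2$ with simple real zeros $z_1<\dots<z_d$.

$(\mathcal H_2)$ $(1-\lambda)D\gamma\le 1/40$, where $D=z_d-z_1$ and, following Smale [19],

$$
\gamma=\max_j\ \max_{k\ge2}\left|\frac{p^{(k)}(z_j)}{k!\,p'(z_j)}\right|^{1/(k-1)}.
$$

$(\mathcal H_3)$ $f\not\equiv0$ is holomorphic on $U(x^\star,2R)$, $f(x^\star)=0$, and

$$
\sup_{U(x^\star,2R)}|f|\le M\sup_{U(x^\star,R)}|f|.
$$

In Section 2 we show that $(\mathcal H_1)$ and $(\mathcal H_2)$ imply convergence from almost every real pair. We also show that the constant in $(\mathcal H_2)$ is optimal up to an absolute factor, and that $(\mathcal H_1)$ alone is not enough for any $\lambda\in(0,1)$.

In Section 3 we assume only $(\mathcal H_3)$ and prove that the convergence domain of $x^\star$ contains a bidisc of radius $r(\lambda,M)R$. No bound on $1/f'$ is needed, and the zeros may be multiple or arbitrarily close. Section 4 contains two examples and Section 5 concludes.

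Throughout, $\varepsilon=1-\lambda$ and $s_n=x_{n-1}-x_n$. Thus $y_n=x_n+\varepsilon s_n$ and $s_{n+1}=f(x_n)/[y_n,x_n;f]$.

## 2. Almost everywhere convergence of secant-like methods

In this section $(\mathcal H_1)$ holds, with $z_1=-D/2$ and $z_d=D/2$ after a translation. We allow a different parameter $\lambda_n=1-\varepsilon_n\in(0,1)$ at each step. A *gap* is a component of $\mathbb R\setminus\{z_1,\dots,z_d\}$, and the *$n$-th chord* is the closed interval with endpoints $x_n$, $y_n$. Put

$$
\rho(x)=\Big(\sum_j (x-z_j)^{-2}\Big)^{1/2},\qquad \bar\varepsilon=\frac1{40D\gamma}.
$$

Since $\gamma\ge\sum_{j<d}(z_d-z_j)^{-1}\ge1/D$, we have $\bar\varepsilon\le1/40$. We begin with three situations that force convergence.

**Lemma 2.1.** *Suppose that one of the following holds for some $n$:*

*(a) $x_n$ and $y_n$ are within $1/(5\gamma)$ of the same zero;*

*(b) $x_n$ and $y_n$ lie in the same unbounded gap;*

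*(c) $x_{n+1}$ is defined, and $x_n$, $y_n$, $x_{n+1}$ lie in the same gap.*

*Then all later iterates are well defined and converge to a zero.*

*Proof.* If $z$ is a zero and $q(x)=p(x)/(x-z)$, then

$$
x_{n+1}-z=(x_n-z)(y_n-z)\frac{[y_n,x_n;q]}{[y_n,x_n;p]}. \tag{2.1}
$$

In case (a), Taylor's formula at $z$ gives

$$
|[y_n,x_n;p]|\ge\tfrac7{16}|p'(z)|,\qquad |[y_n,x_n;q]|\le\tfrac{25}{16}\gamma|p'(z)|.
$$

Hence $|x_{n+1}-z|\le\frac57|x_n-z|$, and (a) holds again for $n+1$.

Now suppose that the chord lies in a gap with finite left endpoint $z$, and that the mean of $q'/q$ over the chord is positive. The mean of $p'/p$ is larger, so both $[y_n,x_n;q]/q(x_n)$ and $[y_n,x_n;p]/p(x_n)$ are positive. With (2.1) this gives $z<x_{n+1}<\min(x_n,y_n)$.

Both endpoints of the chord therefore move to the left. Since $q'/q$ decreases on the gap, its mean stays positive. By induction the iterates decrease to a limit. This limit is a zero, because $p(x_n)=s_{n+1}[y_n,x_n;p]\to0$.

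Up to reflection, this argument covers (b), since $q'/q>0$ on the last gap. In case (c), $p(x_n)$ and $p(y_n)$ have the same sign, so $x_{n+1}$ is outside the chord, say to its left. Then the mean of $p'/p$ is positive, so the gap has a finite left endpoint $z$. As $x_{n+1}>z$, (2.1) shows that the mean of $q'/q$ is positive. ∎

**Lemma 2.2.** *Suppose that $\varepsilon_n\le\bar\varepsilon$ for large $n$, and that the iterates are well defined but do not converge to a zero. Then, for all large $n$:*

*(i) $|x_{n-1}|,\ |x_n|\le0.55\,D$;*

*(ii) $x_{n-1}$ and the $n$-th chord are at distance at least $1/(6\gamma)$ from all zeros;*

*(iii) there is a zero between $x_{n-1}$ and $x_n$.*

*Proof.* Since (b) never holds, $(1-\bar\varepsilon)|x_n|\le D/2+\bar\varepsilon|x_{n-1}|$ for large $n$. Hence $\limsup|x_n|\le D/1.9$, which gives (i). It follows that

$$
|y_n-x_n|\le\frac{1.1}{40\gamma}<\frac1{30\gamma}. \tag{2.2}
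$$

Now (ii) holds because (a) fails. In particular the chord lies in one gap, and (iii) holds because (c) fails. ∎

Call a real orbit, together with its parameters $\varepsilon_n\in[0,\bar\varepsilon]$, *admissible* if it is well defined and satisfies (i)–(iii) for every $n\ge0$. Along admissible orbits, $\rho(x_n)$ and $|[y_n,x_n;p]|=|p(x_n)/s_{n+1}|$ lie between positive constants. Therefore these orbits form a compact set in the product topology.

The main estimate says that a step which jumps over a zero expands the metric $\rho(x)|dx|$.

**Lemma 2.3.** *Along an admissible orbit, let $(dx_{n-1},dx_n)$ be a nonzero complex tangent vector with*

$$
\rho(x_{n-1})|dx_{n-1}|\le\rho(x_n)|dx_n|. \tag{2.3}
$$

*Then*

$$
\operatorname{Re}\Big(-\frac{dx_{n+1}}{dx_n}\Big)\ge1.23\,\frac{\rho(x_n)}{\rho(x_{n+1})}. \tag{2.4}
$$

*In particular, (2.3) holds for $n+1$.*

*Proof.* Write $x,y,x'$ for $x_n,y_n,x_{n+1}$, and let $\xi=x+t(y-x)$ with $0\le t\le1$.

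Let $z_j$ be the zero nearest to $\xi$, and put $c_k=p^{(k)}(z_j)/(k!\,p'(z_j))$. Then $|\xi-z_i|\ge|z_j-z_i|/2$ and

$$
\sum_{i\ne j}(z_j-z_i)^{-2}=c_2^2-2c_3\le3\gamma^2.
$$

By (ii), $\rho(\xi)^2\le48\gamma^2$. So (2.2) gives

$$
|y-x|\,\rho(\xi)\le1/5. \tag{2.5}
$$

The function $\Psi(\xi)=\log|p(\xi)/(\xi-x')|$ satisfies $\Psi(x)=\Psi(y)$. Differentiating this relation in $x$, $y$ and $x'$, we get

$$
\frac{(y-x)\,dx'}{(x-x')(y-x')}=\Psi'(y)\,dy-\Psi'(x)\,dx. \tag{2.6}
$$

Since $\int_0^1\Psi'(\xi)\,dt=0$, integration by parts gives

$$
\Psi'(y)=(y-x)\int_0^1t\,\Psi''(\xi)\,dt,\qquad -\Psi'(x)=(y-x)\int_0^1(1-t)\Psi''(\xi)\,dt.
$$

Therefore

$$
-dx'=\int_0^1W_t\,\big((1-t\varepsilon_n)\,dx+t\varepsilon_n\,dx_{n-1}\big)\,dt, \tag{2.7}
$$

where

$$
W_t=\frac{(x-x')(y-x')}{(\xi-x')^2}\Big(\rho(\xi)^2(\xi-x')^2-1\Big).
$$

By continuity, (2.7) also holds when $x=y$.

By (ii) and (iii), some zero $z$ separates the chord from $x'$. Put $\sigma=|\xi-z|$ and $r=|x'-z|$. Since $\rho(\xi)\sigma\ge1$ and $\rho(x')r\ge1$,

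$$
\rho(\xi)^2(\sigma+r)^2-1\ge2\rho(\xi)\,r\ge\frac{2\rho(\xi)}{\rho(x')}.
$$

By (2.5), the first factor of $W_t$ is at least $5/6$, and $\rho(\xi)\ge\frac56\rho(x)$. Thus $W_t\ge\frac{25}{18}\rho(x)/\rho(x')$.

Finally, (iii) gives $|s_n|\rho(x_{n-1})\ge1$. By (2.3) and (2.5),

$$
\varepsilon_n|dx_{n-1}|\le|y-x|\,\rho(x)\,|dx|\le\tfrac15|dx|.
$$

After division by $dx$, the bracket in (2.7) has real part at least $1-9t/40$. Its integral is at least $71/80$, and $\frac{25}{18}\cdot\frac{71}{80}>1.23$. ∎

We can now prove the global convergence result. The passage from expansion to measure zero follows the classical pattern of Bowen and Ruelle [4].

**Theorem 2.4.** *Suppose that $(\mathcal H_1)$ holds and that the parameters $\lambda_n\in(0,1)$ satisfy $(\mathcal H_2)$ for all large $n$. Then, for Lebesgue almost every $(x_{-1},x_0)\in\mathbb R^2$, method (1.1) is well defined and converges to a zero of $p$.*

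*Proof.* Each step is a rational map of the plane whose Jacobian does not vanish identically. So preimages of null sets are null, and almost every orbit is well defined. By Lemma 2.2 and Fubini's theorem, it is enough to fix $x_{-1}$ and parameters $\varepsilon_n\le\bar\varepsilon$, and to show that the set $E$ of those $x_0$ which start an admissible orbit is null.

Suppose that $x_0$ is a density point of $E$. Let $x_n$ be its orbit, $\rho_n=\rho(x_n)$ and $\Delta_n=U(x_n,r/\rho_n)$, with $r>0$ small. We construct holomorphic functions $g_n$ on $\Delta_n$, real on the real axis, with

$$
g_n(x_n)=x_{n-1},\qquad |g_n'|\le\tfrac56\,\rho_n/\rho_{n-1}. \tag{2.8}
$$

Take $g_0$ constant. Given $g_n$, let $h_n(x)$ be the iterate that follows the pair $(g_n(x),x)$. By (2.4) and uniform continuity, $r$ can be chosen independently of $n$ so that

$$
\operatorname{Re}(-h_n')\ge\tfrac65\,\rho_n/\rho_{n+1}\quad\text{on }\Delta_n.
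$$

Then $h_n$ multiplies distances by at least this factor. It is therefore univalent and its image contains $\Delta_{n+1}$. Take $g_{n+1}=h_n^{-1}$.

The maps $\chi_n=g_1\circ\dots\circ g_n$ are univalent on $\Delta_n$, and their images shrink to $x_0$. Let $J_n$ be the real interval of center $x_n$ and radius $r/(2\rho_n)$. By Koebe's distortion theorem, the proportion of points $x\in J_n$ with $\chi_n(x)\in E$ tends to $1$. For these points, $(g_n(x),x)$ starts an admissible orbit with parameters $(\varepsilon_{n+i})_{i\ge0}$.

Pass to a subsequence along which $J_n\to J$, $g_n\to g$ and the shifted parameter sequences converge. By compactness, $(g(x),x)$ starts an admissible orbit with the limit parameters for *every* $x$ in the nondegenerate interval $J$. If $r$ is small, (2.8) shows that the tangent vectors of this arc satisfy (2.3).

By Lemma 2.3, the $i$-th iterate has derivative of modulus at least $c\,(1.23)^i$ throughout $J$, for some $c>0$. This contradicts (i). ∎

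**Remark 2.5.** Any fixed sequence $\lambda_n\in(0,1)$ with $\lambda_n\to1$ satisfies $(\mathcal H_2)$ eventually, whatever the polynomial. The resulting derivative-free method converges almost everywhere for all polynomials satisfying $(\mathcal H_1)$.

The next result shows that no constant parameter has this property. The cycles are produced by the standard device of interpolation.

**Theorem 2.6.** *(a) For every $\lambda\in(0,1)$ there is a polynomial of degree $12$ satisfying $(\mathcal H_1)$ for which (1.1) has an attracting cycle of period $3$.*

*(b) For every $\lambda<1$ close enough to $1$ there is a polynomial of degree $5$ satisfying $(\mathcal H_1)$, with $(1-\lambda)D\gamma<9$, for which (1.1) has an attracting cycle of period $2$.*

*In both cases, the method fails on a nonempty open set of real pairs.*

*Proof.* Suppose that a nonhorizontal line is tangent to the graph of $p$ at two distinct points $x_n$, $y_n$ where $p\ne0$. Then $x_{n+1}$ is the zero of that line, and $dx_{n+1}=0$ by (2.6).

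(a) Choose $c\in(1,1/\varepsilon)$ with $\varepsilon c\ne\lambda$. The cycle $0\to1\to c\to0$ uses the pairs of nodes $\{0,\varepsilon c\}$, $\{1,\lambda\}$ and $\{c,\lambda c+\varepsilon\}$. The six nodes are distinct.

Let $H$, of degree at most $11$, be tangent at these pairs to the lines $1-x$, $c-x$ and $x$, respectively. Then $H>0$ at all nodes. Let $\Pi$ be the monic sextic vanishing at the nodes.

For small $\eta>0$, the polynomial $p=\eta H-\Pi^2$ is positive at the nodes. It is negative at the midpoints of consecutive nodes and near $\pm\infty$. So it has $12$ simple real zeros. The cycle is an orbit of (1.1), and the derivative of its return map is zero.

(b) Put $c=\varepsilon^4/48$ and

$$
p(x)=cx-(x-\lambda)^2(x-1)^2(x-b),\qquad b=-\frac{(1-2\varepsilon)^2-c/\lambda^2}{3-4\varepsilon}.
$$

Start from $(x_{-1},x_0)=(0,1)$. The line $cx$ is tangent at $1$ and $\lambda$, so $x_1=0$ and $dx_1=0$. The choice of $b$ gives $p(\varepsilon)=\lambda p(0)\neq0$, so $x_2=1$.

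As $\varepsilon\to0$ we have $b\to-1/3$ and $p'(0)\to1/3$. Hence $dx_2=O(\varepsilon)\,dx_0$, and the cycle is attracting for small $\varepsilon$. Moreover,

$$
\varepsilon^{-4}p(1-\varepsilon t)\to\tfrac1{48}-\tfrac43t^2(1-t)^2.
$$

The limit has the simple zeros $\frac12\pm\sqrt{1/8}$ and $\frac12\pm\sqrt{3/8}$, and the fifth zero of $p$ tends to $-1/3$. So $(\mathcal H_1)$ holds and $D\to4/3$. Since $\gamma\le\max_j\sum_{i\ne j}|z_j-z_i|^{-1}$, we obtain

$$
\limsup_{\varepsilon\to0}\ \varepsilon D\gamma\le\tfrac43\big(\sqrt2+2\sqrt6\big)<9. \qquad ∎
$$

## 3. Uniform convergence domains in the complex plane

In this section $\lambda\in(0,1)$ is fixed and arbitrary. We magnify clusters of zeros and argue by induction on their size, in the spirit of Friedman's work on methods without memory [11, 12].

The new difficulty is that the orbits we use enter a small cluster along a single complex curve in $\mathbb C^2$. We must show that this curve meets the convergence domain of every zero. It is not enough that $x_n$ takes the value of that zero, since $y_n$ could be another zero at the same moment.

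Put $u_n=s_n/x_n$, so that $x_{n-1}=(1+u_n)x_n$. For $f(x)=x^m$ with $m\ge2$, method (1.1) becomes $u_{n+1}=G_m(u_n)$, where

$$
G_m(u)=\frac1{v+v^2+\dots+v^{m-1}},\qquad v=1+\varepsilon u.
$$

For the secant method at a multiple zero, compare [5].

**Lemma 3.1.** *The map $G_m$ is positive and strictly decreasing on $[-1,\infty)$, and $-\varepsilon\le G_m'<0$ on $[0,\infty)$. It has a fixed point $\omega_m\in(0,1)$ that attracts $[-1,\infty)$. The points of the orbit of $-1$ are pairwise distinct.*

*Proof.* The bound on $G_m'$ follows from

$$
\Big(\sum_{i=1}^{m-1}v^i\Big)^2\ge\sum_{i=1}^{m-1}iv^{i-1}\qquad(v\ge1).
$$

So $G_m$ is a contraction of $[0,\infty)$. By injectivity, the orbit of $-1$ never lands on its limit. ∎

Put $\mu_m=1+\omega_m$. For a general $f$,

$$
\frac1{u_{n+1}}=\frac{x_n\,[vx_n,x_n;f]}{f(x_n)}-1,\qquad x_{n+1}=\frac{x_n}{1+u_{n+1}},\qquad v=1+\varepsilon u_n. \tag{3.1}
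$$

If $f$ has a zero of order $m\ge2$ at $0$, then (3.1) is holomorphic in $(x,u)$ near every point $(0,u)$ with $u\ge-1$. It equals $G_m$ on $x=0$, and $(0,\omega_m)$ is an attracting fixed point.

If $f$ is a polynomial of degree $d\ge2$, then (3.1) is likewise holomorphic in $(1/x,u)$ near these points, and it equals $G_d$ on $1/x=0$. When the iterates are meromorphic functions of one variable, this has the following consequence.

(P) *If $x_n$ has a pole at $t_0$ and $x_{n-1}$ does not, then $u_n(t_0)=-1$. All $x_i$ and $s_i$ with $i\ge n$ have poles of the same order at $t_0$, and the values $u_i(t_0)$ are pairwise distinct.*

**Lemma 3.2.** *Let $p$ be a polynomial of degree $d\ge2$ and $\mu=\mu_d$. There is a meromorphic function $\phi$ on $\mathbb C$, with $\tau\phi(\tau)\to1$ as $\tau\to0$, such that the functions $x_n(\tau)=\phi(\mu^n\tau)$, $n\in\mathbb Z$, satisfy (1.1). Every backward orbit with $\mu^nx_n\to1/\tau\neq0$ as $n\to-\infty$ equals $\phi(\mu^n\tau)$ for all sufficiently negative $n$.*

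*Proof.* In the coordinates $(1/x,u)$, the point $(0,\omega_d)$ is a saddle with eigenvalues $\mu$ and $G_d'(\omega_d)$. Its stable manifold is $1/x=0$. By the unstable manifold theorem, the backward orbits converging to the saddle eventually lie on an invariant holomorphic disc transversal to $1/x=0$.

By Koenigs' theorem, this disc has a coordinate $\tau$ in which the map is $\tau\mapsto\mu\tau$ and $1/x=\tau+O(\tau^2)$. Put $\phi=x$. The recurrence (1.1) extends $\phi$ meromorphically from $U(0,r)$ to $U(0,\mu r)$, and hence to $\mathbb C$. ∎

In Lemmas 3.3–3.5, $p$ has degree $d$ and $k\ge2$ distinct zeros. One of them is $0$, with multiplicity $m\ge1$.

**Lemma 3.3.** *The curve $\tau\mapsto(x_{-1}(\tau),x_0(\tau))$ is not contained in an algebraic curve.*

*Proof.* Otherwise $\mathbb C(x_{-1},x_0)$ is the function field of a compact Riemann surface $\Gamma$. There are a holomorphic map $\psi:\mathbb C\to\Gamma$ and a meromorphic function $X$ on $\Gamma$ with $\phi=X\circ\psi$.

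The substitution $\tau\mapsto\mu\tau$ maps the field into itself. It therefore induces a nonconstant map $\Theta:\Gamma\to\Gamma$ with $\Theta(\psi(\tau))=\psi(\mu\tau)$. The point $\psi(0)$ is a simple pole of $X$ and a fixed point of $\Theta$ with multiplier $\mu$.

Let $P$ be the finite set of poles of $X$. If $c\notin P$ and $\Theta(c)\in P$, then (P) produces infinitely many distinct points of $P$. So $\Theta^{-1}(P)\subset P$, and each point of $P$ has exactly one preimage. As $\Theta$ is unramified at $\psi(0)$, it has degree one.

An automorphism with a repelling fixed point exists only on the sphere. We may thus take $\Theta(\tau)=\mu\tau$ and $\psi(\tau)=\tau$. Then $\phi$ is rational, with poles in $\{0,\infty\}$.

A pole of order $j$ at $\infty$ would make $\mu^{-j}-1\in(-1,0)$ a fixed point of $G_d$, contrary to Lemma 3.1. Hence $\phi(\tau)=c+1/\tau$. The identity $p(y_n)/p(x_n)=1+\varepsilon s_n/s_{n+1}$ now reads

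$$
p\big(c+(1+\varepsilon\omega_d)z\big)=(1+\varepsilon\mu)\,p(c+z).
$$

So $c$ is the only zero of $p$, a contradiction. ∎

Put $b_n=x_{n-1}$ if $m=1$, and $b_n=u_n$ if $m\ge2$. Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by $\lambda$ and the coefficients of $p$. This field is countable.

**Lemma 3.4.** *Start (1.1) from $x_{-1}=c\notin\Bbbk$ and $x_0=t$, so that the iterates are rational functions of $t$. Let $\beta_n$ be the number of common zeros of $x_n$ and $b_n$ on the sphere, each counted with the smaller multiplicity. For $n\ge1$, $\beta_n$ does not depend on $c$. Moreover, $\beta_n\sim C\Lambda^n$ with $C>0$ and $\Lambda>d-1$.*

*Proof.* Fix a point $t_0$. Call the pair of values $(x_{n-1},x_n)$ at $t_0$ *free* if it is finite and does not belong to $\Bbbk^2$. The initial pair is free unless $t_0=\infty$, where (P) applies. After a free pair, one of three things happens.

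1. Both $p(x_n)$ and $[y_n,x_n;p]$ are nonzero. Then the next pair is free. Indeed, if $x_n,x_{n+1}\in\Bbbk$, the equation $[y_n,x_n;p]=p(x_n)/s_{n+1}$ gives $y_n\in\Bbbk$, and hence $x_{n-1}\in\Bbbk$.

2. $p(x_n)\ne0$ and $[y_n,x_n;p]=0$. Then $x_{n+1}$ has a pole and (P) applies.

3. $x_n=z$ is a zero of multiplicity $m_z$. Then $y_n\notin\Bbbk$, so $p(y_n)\ne0$. All later iterates take the value $z$ at $t_0$.

In case 3, let $\ell=\operatorname{ord}(x_n-z)$. Then $\operatorname{ord}s_{n+1}=m_z\ell$.

If $m_z=1$, the orders of $x_i-z$ do not decrease, by (2.1). If $m_z\ge2$, they all equal $\ell$, by (3.1) centered at $z$. In the latter case $s_i/(x_i-z)$ vanishes at $t_0$ only for $i=n+1$, with order $(m_z-1)\ell$. In both cases $\operatorname{ord}s_{i+1}=\operatorname{ord}(x_i-z)$ for $i>n$.

It follows that at every point, and for every $n\ge0$,

$$
\operatorname{ord}^+s_{n+1}=\sum_z\Big(m_z\operatorname{ord}^+(x_n-z)-(m_z-1)\operatorname{ord}^+(x_{n-1}-z)\Big).
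$$

By (P), $s_{n+1}$ and $x_{n+1}$ have the same poles with the same orders. Equating the numbers of zeros and poles of $s_{n+1}$, we find for $N_n=\deg x_n$ that

$$
N_{n+1}=dN_n-(d-k)N_{n-1},\qquad N_{-1}=0,\quad N_0=1.
$$

The characteristic polynomial is nonnegative at $0$, and it equals $1-k<0$ at $1$ and at $d-1$. So one root lies in $[0,1)$ and the other is some $\Lambda>d-1$.

Finally, case 3 shows that $\beta_n=N_{n-1}$ if $m=1$, and $\beta_n=N_{n-1}-N_{n-2}$ if $m\ge2$. ∎

We shall compare $\Lambda$ with the topological degree of (1.1) by intersection theory, as is usual for rational maps of surfaces [6]. We need three known results.

(RR) Let $L$ be a rational divisor class on a smooth projective surface. If $L^2>0$ and $L\cdot H>0$ for some nef class $H$, then a positive multiple of $L$ is effective. This follows from the Riemann–Roch theorem, as in [14, Corollary V.1.8].

(FMT) For a Zariski dense holomorphic map of $\mathbb C$ into a smooth projective surface, the characteristic function $T_L(r)$ is additive in $L$ and compatible with pullback, up to $O(1)$. If $L$ is effective, $T_L(r)$ is bounded below, and it equals the sum of the counting and proximity functions up to $O(1)$ [17, Chapter 2].

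(EF) There is an absolute constant $A$ such that, for $g$ meromorphic on $\mathbb C$, $r>1$ and measurable $I\subset[0,2\pi)$,

$$
\int_I\log^+|g(re^{i\vartheta})|\,d\vartheta\le A\,T(2r,g)\,|I|\Big(1+\log^+\frac1{|I|}\Big).
$$

Here $T$ is Nevanlinna's characteristic. This is due to Edrei and Fuchs [7, Lemma III].

**Lemma 3.5.** *Let $x_n(\tau)=\phi(\mu^n\tau)$. If $m=1$, the pair $(x_{-1}(\tau),x_0(\tau))$ comes arbitrarily close to $(0,0)$. If $m\ge2$, the functions $x_0(\tau)$ and $u_0(\tau)$ have a common zero.*

*Proof.* One step of (1.1) has topological degree $d-1$, since generic $x_n,x_{n+1}$ determine $d-1$ values of $y_n$. So the rational map $(x_{-1},x_0)\mapsto(x_n,b_n)$ has degree $(d-1)^n$.

Take a smooth projective model $Z$ of the $(x_{-1},x_0)$-plane on which $x_{-1}$, $x_0$, $x_n$, $b_n$ and $x_n/b_n$ are morphisms to $\mathbb P^1$. Then $(x_n,b_n)$ maps $Z$ to the blow-up of $\mathbb P^1\times\mathbb P^1$ at the origin. Let $B$ be the pullback of the exceptional curve, and let $H_{-1}$, $H_0$ be the fibre classes of $x_{-1}$, $x_0$. We have

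$$
H_{-1}^2=H_0^2=0,\qquad H_{-1}\cdot H_0=1,\qquad B^2=-(d-1)^n,
$$

$$
B\cdot H_{-1}=\beta_n,\qquad B\cdot H_0=(d-1)\beta_{n-1}.
$$

The last equality holds because one step maps a general line $x_0=c$ with degree $d-1$ onto the line of Lemma 3.4.

Choose a rational $\delta>0$ with $(1+\delta)(d-1)<\Lambda$, and put $L=B+H_{-1}-(1+\delta)H_0$. Then $L\cdot H_0>0$ and

$$
L^2=2\beta_n-2(1+\delta)\big((d-1)\beta_{n-1}+1\big)-(d-1)^n.
$$

By Lemma 3.4 we can fix $n$ with $L^2>0$. By (RR), a multiple of $L$ is effective.

Lift the curve $(x_{-1}(\tau),x_0(\tau))$ to $Z$. It is Zariski dense by Lemma 3.3. With $T(r)=T(r,\phi)$, we have $T_{H_0}(r)=T(r)+O(1)$ and $T_{H_{-1}}(r)=T(r/\mu)+O(1)\le T(r)+O(1)$. So (FMT) gives $T_B(r)\ge\delta T(r)-O(1)$.

A shift of the index only rescales $\tau$. We are therefore done if $x_n$ and $b_n$ have a common zero. Otherwise the counting function of $B$ vanishes, and

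$$
\frac1{2\pi}\int_0^{2\pi}\log^+\frac1{\max(|x_n|,|b_n|)(re^{i\vartheta})}\,d\vartheta\ge\delta T(r)-O(1). \tag{3.2}
$$

Since $T(r)\to\infty$, this settles the case $m=1$.

Let $m\ge2$. Under (3.1), the point $(x,u)=(0,0)$ tends to the attracting point $(0,\omega_m)$ and never returns. So there is a bidisc $V$ about $(0,0)$ whose points have orbits that are always defined and never return to $V$. The sets

$$
I_j=\{\vartheta:\ (x_n,u_n)(\mu^je^{i\vartheta})\in V\}
$$

are then pairwise disjoint, and $|I_j|\to0$.

The recurrence (1.1) gives $T(\mu r)=O(T(r))$, and hence $T(2r,1/x_n)=O(T(r))$. For $r=\mu^j$, the integrand in (3.2) is bounded outside $I_j$ and is at most $\log^+|1/x_n|$ on $I_j$. By (EF), the integral is $o(T(\mu^j))$. This contradicts (3.2). ∎

Now let $f_j$ be holomorphic functions on discs centered at $0$, with $f_j(0)=0$. Suppose that they converge uniformly near $0$ to a function $f$ with a zero of finite order $m$ there.

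Call a pair *safe* for $(f_j)$ if there are a neighborhood of it and constants $C>0$, $\theta\in(0,1)$ with the following property. For all large $j$, method (1.1) for $f_j$ is well defined from every pair in that neighborhood, and $|x_n|\le C\theta^n$.

Safe pairs form an open set. A pair is also safe if a well-defined step for $f$, taken in the region where $f_j\to f$, carries it to a safe pair.

**Lemma 3.6.** *If $m=1$, then $(0,0)$ is safe. If $m\ge2$, the following holds after passing to a subsequence. For every holomorphic germ $(x_0(t),u_0(t))$ with $x_0\not\equiv0$ and $x_0(0)=u_0(0)=0$, there are arbitrarily small $t$ for which the corresponding pair is safe.*

*Proof.* We use induction on $m$. If $m=1$, then

$$
x_{n+1}=x_n\Big(1-\frac{[0,x_n;f_j]}{[y_n,x_n;f_j]}\Big).
$$

The last factor has modulus at most $1/2$ near $(0,0)$ for large $j$, which proves the claim.

Let $m\ge2$, $\mu=\mu_m$ and $\omega=\omega_m$. Let $\delta_j\to0$ be the largest modulus of the $m$ zeros of $f_j$ near $0$.

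*Step 1: the approach to the cluster.* For small $x\neq0$ with $|x|\ge2\delta_j$, both $f_j(x)$ and $xf_j'(x)/m$ have the form

$$
c_jx^m\big(1+O(|x|+\delta_j/|x|)\big),
$$

with the same constant $c_j\ne0$. By (3.1) and Lemma 3.1, there are $a,b,C>0$ and $\sigma,\theta\in(0,1)$ with the following property for large $j$. If $|u_n-\omega|<b$ and $x_n$ lies in the annulus $\delta_j/a<|x|<a$, then the next step is defined, and

$$
|u_{n+1}-\omega|\le\sigma|u_n-\omega|+C\Big(|x_n|+\frac{\delta_j}{|x_n|}\Big)<b,\qquad |x_{n+1}|\le\theta|x_n|. \tag{3.3}
$$

Suppose that the orbit starts in this region and stays in the annulus up to time $l-1$. Summing geometric series, we get for $h<l$

$$
\Big|\log\frac{\mu^lx_l}{\mu^hx_h}\Big|\le C'\Big(|u_h-\omega|+|x_h|+\frac{\delta_j}{|x_{l-1}|}\Big). \tag{3.4}
$$

These estimates also hold for $f$, with $\delta_j$ replaced by $0$. So, for $f$, the limit $K=\lim\mu^nx_n$ is holomorphic on

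$$
\mathcal T=\{0<|x_0|<a,\ |u_0-\omega|<b\},
$$

and $|K/x_0|$ lies between positive constants.

After finitely many steps for $f$, the given germ lies in $\mathcal T$ for small $t\ne0$. Along it, $K$ extends holomorphically to $t=0$ with an isolated zero, so it takes all small nonzero values. It therefore suffices to find $\kappa\ne0$ such that every $Q\in\mathcal T$ with $K(Q)\in\kappa\mu^{\mathbb Z}$ is safe.

If $\delta_j=0$ along a subsequence, then all of $\mathcal T$ is safe by (3.3). We may thus assume that $\delta_j>0$.

*Step 2: inside the cluster.* Along a subsequence, $g_j(z)=\delta_j^{-m}f_j(\delta_jz)$ converges locally uniformly on $\mathbb C$ to a polynomial $p$ of degree $m$. It vanishes at $0$ and at a point of modulus $1$. Its order at $0$ is therefore less than $m$.

Let $\phi$ be the function of Lemma 3.2 for $p$. By Lemma 3.5 and the induction hypothesis, some pair $(\phi(\tau_1/\mu),\phi(\tau_1))$ is safe for a subsequence of $(g_j)$.

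Since safe pairs form an open set, we may move $\tau_1$ off a countable set. We can thus assume that $\tau_1\ne0$ and that the orbit $\phi(\mu^i\tau_1)$, $i\in\mathbb Z$, is finite and has no vanishing denominator. All earlier pairs of this orbit are then safe for $(g_j)$.

*Step 3: matching.* Passing to a further subsequence, choose integers $n_j\to\infty$ with $\delta_j\mu^{n_j}\to c\in[1,\mu]$. Put $\kappa=c/\tau_1$, and let $Q\in\mathcal T$ satisfy $c/K(Q)=\mu^N\tau_1$ with $N\in\mathbb Z$.

Consider the orbits for $f_j$ of arbitrary pairs $Q_j\to Q$. By (3.4) with $h=0$, $|x_l|$ is comparable to $\mu^{-l}$ as long as the earlier iterates lie in the annulus. So the orbits stay in the annulus up to time $n_j+i_0$, for an integer $i_0$ depending only on $Q$.

Let $(X_i)_{i\le i_0}$ be any subsequential limit of $(x_{n_j+i}/\delta_j)_{i\le i_0}$. It is a backward orbit for $p$. In (3.4) take $l=n_j+i$, and let first $j\to\infty$ and then $h\to\infty$. This gives

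$$
\Big|\log\frac{c\,\mu^iX_i}{K(Q)}\Big|\le\frac{C'}{|X_{i-1}|}\to0\qquad(i\to-\infty).
$$

By Lemma 3.2, $X_i=\phi(\mu^{i+N}\tau_1)$ for very negative $i$, and hence for all $i\le i_0$.

Fix $i\le\min(i_0,-N)$, so that $(X_{i-1},X_i)$ is safe for $(g_j)$. The sequence $Q_j$ and the subsequential limit were arbitrary. Hence, for all large $j$, a fixed neighborhood of $Q$ is carried in $n_j+i$ steps, after division by $\delta_j$, into the neighborhood attached to this safe pair.

Up to that time $|x_n|=O(\mu^{-n})$. Afterwards $|x_{n_j+i+l}|\le C_1\delta_j\theta_1^l$ for some $\theta_1<1$, and $\delta_j=O(\mu^{-n_j})$. Thus $Q$ is safe for $(f_j)$. ∎

We arrive at the second main result.

**Theorem 3.7.** *For every $\lambda\in(0,1)$ and $M\ge2$ there are $r,C>0$ and $\theta\in(0,1)$ with the following property. If $(\mathcal H_3)$ holds, then $U(x^\star,R)\times U(x^\star,R)$ contains a bidisc of radius $rR$ such that, from every pair in it, method (1.1) is well defined and*

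$$
|x_n-x^\star|\le CR\,\theta^n,\qquad n=0,1,\dots \tag{3.5}
$$

*Proof.* Normalize so that $x^\star=0$, $R=1$ and $\sup_{U(0,1)}|f|=1$. If the theorem is false, then for each $j\geq2$ it fails for some normalized $f_j$ with $r=1/j$, $C=j$ and $\theta=1-1/j$.

By Montel's theorem, a subsequence converges locally uniformly on $U(0,2)$ to some $f\not\equiv0$. Lemma 3.6, with the germ $(t,0)$ if $m\ge2$, gives a pair in $U(0,1)\times U(0,1)$ that is safe for a further subsequence. This contradicts the choice of $f_j$ for large $j$. ∎

**Corollary 3.8.** *For every $\lambda\in(0,1)$ and $d\ge1$ there are a finite set $\mathcal S\subset\mathbb C^2$ and constants $C>0$, $\theta\in(0,1)$ with the following property. Let $p$ be any polynomial of degree $d$, and let $x^\star$ be any zero of $p$ with $|x^\star|\le1$. Then, from some pair in $\mathcal S$, method (1.1) is well defined and $|x_n-x^\star|\le C\theta^n$ for all $n\ge0$.*

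*Proof.* Apply the maximum principle to $p(z)/(z-x^\star)^d$ outside $U(x^\star,1)$. It shows that $(\mathcal H_3)$ holds with $R=1$ and $M=2^d$. Let $\mathcal S$ consist of all pairs of points of $r\mathbb Z[i]\cap U(0,2)$. This set meets the bidisc of Theorem 3.7. ∎

**Remark 3.9.** The proof of Theorem 3.7 uses compactness. It gives no numerical value for $r$, and hence no explicit bound for the size of $\mathcal S$. In this respect Corollary 3.8 is weaker than the result of [16] for Newton's method.

## 4. Examples

The first example compares our results with the semilocal criterion of [1]. The second shows that Theorem 3.7 does not extend to systems.

### 4.1. Example 1

Let $p(x)=x^3-\delta^2x$ with $0<\delta\le1$. Suppose that [1, Theorem 2.6], with criterion (2.5) of that paper, certifies convergence to $x^\star=0$. In the notation of [1],

$$
|x_0|\le t^\star-c\le\frac{\eta}{1-\alpha}\le\frac1{2M_1}.
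$$

The center-Lipschitz condition at the point $2x_0$ then gives $|p'(2x_0)-p'(x_0)|\le|p'(x_0)|$. Hence $|x_0|\le\delta/\sqrt6$, and the certified values of $x_0$ shrink to a point as $\delta\to0$.

On the other hand, $(\mathcal H_3)$ holds with $R=1$ and $M=8$. By Theorem 3.7, the convergence domain of $0$ contains a bidisc whose radius does not depend on $\delta$.

Moreover, $D=2\delta$ and $\gamma=3/(2\delta)$. By Theorem 2.4, almost every real pair converges to one of the three zeros when $119/120\le\lambda<1$.

### 4.2. Example 2

Define $F:\mathbb C^2\to\mathbb C^2$ by

$$
F(\xi,\eta)=\big(\xi^2-\delta^2,\ (\xi+\delta\eta)^2-\delta^2\big),\qquad\delta>0,
$$

and use the divided difference $[x,y;F]=\int_0^1F'(tx+(1-t)y)\,dt$. Since $F$ is quadratic, the analogue of $(\mathcal H_3)$ in the maximum norm holds at the zero $(\delta,-2)$ with $R=1$ and $M=4$.

Each of the quantities $\xi_n$ and $\xi_n+\delta\eta_n$ follows the scalar method for $x^2-\delta^2$. Suppose that a polydisc of initial pairs of radius $r$, within distance $1$ of $(\delta,-2)$, lies in the convergence domain of this zero. Let $\xi_{-1},\eta_{-1},\xi_0,\eta_0$ be the coordinates of its center.

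Every scalar pair at distance less than $r$ from $(\xi_{-1},\xi_0)$ converges to $\delta$. But the pair $(\xi_{-1}+\delta\eta_{-1},\xi_0+\delta\eta_0)$ converges to $-\delta$. Therefore $r\le3\delta$, and no uniform radius exists.

## 5. Conclusion

We have examined two global properties of Newton's method for the secant-like methods with $0<\lambda<1$.

For polynomials with simple real zeros, convergence almost everywhere persists under the explicit condition $(1-\lambda)D\gamma\le1/40$. The constant is optimal up to an absolute factor, and no fixed $\lambda$ works for all such polynomials.

For complex initial pairs, a uniform lower bound on the convergence domain of each zero persists for every $\lambda$, and for all scalar analytic functions with a given growth constant. The bound fails for systems. Its explicit dependence on the growth constant remains open.
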